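\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumitem, natbib}
\newcommand*{\E}{\mathrm{E}}
\newcommand*{\Var}{\mathrm{Var}}
\newcommand*{\COV}{\mathbf{Cov}}
\newcommand*{\ii}{\mathrm{i}}
\newcommand*{\bs}[1]{\boldsymbol{#1}}
\newcommand*{\pto}{\overset{p}{\rightarrow}}
\newcommand*{\dto}{\overset{d}{\rightarrow}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Limit theory for active sampling: One inequality for asymptotic normality and variance estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference after active sampling rests on two limits: the estimator is asymptotically normal, and its variance can be estimated consistently. Imberg, Yang, Flannagan and B\"argman deduce these from two theorems of martingale limit theory. We prove both from one elementary inequality, without stopping or modifying the martingale. We also show that their formal statement is false as printed. Under its assumptions, the two limits hold together if and only if a Lindeberg condition holds. Our proof therefore covers every design for which the statement is true, including their algorithm with sampling probabilities bounded away from zero.
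\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\bs y_1,\ldots,\bs y_N\in\mathbb R^d$ be fixed vectors that are expensive to observe, and suppose that we wish to estimate
\begin{equation}
\label{eq:theta}
\theta=h(\bs t_{\bs y}),\qquad \bs t_{\bs y}=\sum_{i=1}^N\bs y_i,
\end{equation}
where $h:\mathbb R^d\to\mathbb R$ is differentiable. The active sampling method of \citet{Imberg} draws small batches, lets the probabilities for each batch depend on the earlier ones, and pools the weighted batch estimates. Their main theorem (Proposition~S1, extended to \eqref{eq:theta} in Corollary~S1) asserts that the pooled estimator is asymptotically normal and that two estimators of its variance are consistent.

Such results are usually obtained by quoting a martingale central limit theorem. \citet{Delyon} do so for adaptive importance sampling, and \citet{Wu} for adaptive sampling without replacement. \citet{Imberg} quote \citet{Brown} for the normal limit and \citet[Theorem~3.5]{Hall} for the convergence of the sum of squared increments.

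The standard proofs of the martingale central limit theorem have two stages. The first treats martingales with bounded accumulated variance, and the second reduces to that case by stopping. The argument closest to ours is that of \citet[Theorem~35.12]{Billingsley}, which, like Brown's, telescopes an exponentially weighted characteristic function. The product method of \citet{McLeish} is equally brief once the sum of squares is bounded and known to converge; see \citet[Proposition~1]{Brasoveanu} for a recent quantitative form. \citet{Rootzen} develops the reduction by time change and truncation systematically. Proofs by Gaussian replacement, which for martingales go back to \citet{Levy}, stop the process and then make up the missing variance \citep[see, e.g.,][]{Bolthausen, Belloni, Fang}. The connection between the Lindeberg condition and the sum of squares is also classical \citep{Raikov, Scott}, and is normally established by a further argument.

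\paragraph{Contributions}
We give a self-contained proof with a single stage. We keep the telescoping of Brown and Billingsley, but replace the remaining variance in their weight by its positive part. The weight then has modulus at most one, so no stopping is needed. We also allow a general factor in place of $e^{\ii tx}$. The factor $e^{\ii tx}$ gives the normal limit, and $e^{\ii tx^2}$ gives consistent variance estimation.

The printed assumptions of Proposition~S1 do not imply its conclusions, so that statement cannot be proved literally. We give a counterexample and show that the one condition we add is implied by the conclusions. No true case is thus lost. The condition is automatic in the setting of Section~4.3 of \citet{Imberg}, where the theorem is stated for their algorithm with probabilities bounded away from zero.

\paragraph{Outline}
Section~\ref{sec:example} describes the counterexample. Section~\ref{sec:sampling} fixes notation and recalls the optimal sampling schemes. The limit theorems are stated in Section~\ref{sec:active}, and Section~\ref{sec:discussion} compares our proof with earlier ones. All proofs are in Appendix~\ref{app:theory}, with the main argument in Appendix~\ref{app:clt}.

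\section{Motivating example}
\label{sec:example}

Take $N=4$ and $(y_1,\ldots,y_4)=(1,-1,0,0)$. In iteration $j$, draw one element with probabilities
\[
\bs\pi_j=\tfrac12\,(p_j,\ p_j,\ 1-p_j,\ 1-p_j).
\]
Let $p_1=1/2$. For $j\ge2$, put $r_j=\lceil\frac23\log_2j\rceil$ and $q_j=2^{-r_j}$. Set $p_j=q_j$ if the last $r_j$ elements drawn all had odd labels, and $p_j=1/2$ otherwise.

This adaptive multinomial design satisfies the assumptions (A1)--(A3) of Proposition~S1, recalled in Section~\ref{sec:asymptotics}. Yet the standardized estimator converges to $\mathcal N(0,2/3)$ instead of $\mathcal N(0,1)$ (Appendix~\ref{app:necessity}). One third of the variance comes from large weights that are realized too rarely to affect the limit.

The gap in the original proof is its verification of the Lindeberg condition. It uses $\max_j\E[X_j^2]$ to control $\E[\max_jX_j^2]$ for the martingale increments $X_j$, and then applies dominated convergence without a dominating variable.

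\section{Finite population sampling}
\label{sec:sampling}

We first define the designs under study, and then recall how their probabilities are chosen.

\subsection{Unequal probability sampling}

Let $S_{ji}\in\{0,1,\ldots\}$ count the selections of element $i$ in iteration $j$, and let $\bs S_j=(S_{j1},\ldots,S_{jN})$. Write $\mathcal F_j=\sigma(\bs S_1,\ldots,\bs S_j)$, with $\mathcal F_0$ trivial, and $\E_j$ for expectation given $\mathcal F_j$. Throughout, $\mu_{ji}=\E_{j-1}[S_{ji}]$ is strictly positive, and $\sum_i\mu_{ji}=n_j$ for non-random integers $1\le n_j<N$. The batch estimator
\[
\hat{\bs t}_{\bs y,j}=\sum_{i=1}^N\frac{S_{ji}\bs y_i}{\mu_{ji}}
\]
satisfies $\E_{j-1}[\hat{\bs t}_{\bs y,j}]=\bs t_{\bs y}$. In the active sampling algorithm, $\bs S_j$ is conditionally $\mathrm{Multinomial}(n_j,\bs\pi_j)$, but we do not assume this.

\subsection{Optimal importance sampling schemes}

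The algorithm chooses $\bs\pi_j$ by the following rule \citep[Propositions~1 and~2]{Imberg}. The limit theory does not depend on it. For completeness, Appendix~\ref{app:optimal} proves it by the usual Cauchy--Schwarz argument.

\begin{proposition}[Optimal sampling scheme]
\label{prop:optimal}
Let $\hat\theta=h(\hat{\bs t})$, where $\hat{\bs t}$ is the batch estimator from one $\mathrm{Multinomial}(m,\bs\pi)$ sample, and let $\alpha_i=\nabla h(\bs t_{\bs y})^T\bs y_i$. Then
\begin{equation}
\label{eq:amse}
\lim_{m\to\infty}m\,\E[(\hat\theta-\theta)^2]=\sum_i\alpha_i^2/\pi_i-\Big(\sum_i\alpha_i\Big)^2 .
\end{equation}
Replace $\alpha_i$ by $\nabla h(\bs t_{\bs y})^T\bs Y_i$, where $\bs Y_i$ has mean $\bs\eta_i$ and covariance matrix $\bs\Sigma_i$ (possibly zero). The expectation of the right-hand side is then minimized by $\pi_i\propto\sqrt{c_i}$, where the numbers $c_i=(\nabla h(\bs t_{\bs y})^T\bs\eta_i)^2+\nabla h(\bs t_{\bs y})^T\bs\Sigma_i\nabla h(\bs t_{\bs y})$ are assumed positive.
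\end{proposition}

\section{Active sampling}
\label{sec:active}

Section~\ref{sec:variance} defines the estimators, and Section~\ref{sec:asymptotics} gives their limits. All limits are taken as $k\to\infty$ with $N$ fixed.

\subsection{Point and variance estimation}
\label{sec:variance}

With $m_k=\sum_{j\le k}n_j$, the pooled estimator is $\hat{\bs t}_{\bs y}^{(k)}=m_k^{-1}\sum_{j\le k}n_j\hat{\bs t}_{\bs y,j}$. Let $\bs\Phi_j=\COV(\hat{\bs t}_{\bs y,j}\mid\mathcal F_{j-1})$. The design-based and martingale estimators of the covariance matrix of $\hat{\bs t}_{\bs y}^{(k)}$ are
\[
\hat{\bs\Psi}_1^{(k)}=\frac1{m_k^2}\sum_{j=1}^kn_j^2\hat{\bs\Phi}_j,\qquad
\hat{\bs\Psi}_2^{(k)}=\frac1{m_k^2}\sum_{j=1}^kn_j^2\big(\hat{\bs t}_{\bs y,j}-\hat{\bs t}_{\bs y}^{(k)}\big)\big(\hat{\bs t}_{\bs y,j}-\hat{\bs t}_{\bs y}^{(k)}\big)^T.
\]
The first requires symmetric estimators $\hat{\bs\Phi}_j$ with $\E_{j-1}[\hat{\bs\Phi}_j]=\bs\Phi_j$. For scalar data we drop the bold type, and write $\sigma_j^2$ and $\hat\sigma_j^2$ for $\bs\Phi_j$ and $\hat{\bs\Phi}_j$.

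\subsection{Asymptotic properties and interval estimation}
\label{sec:asymptotics}

For scalar data, let
\[
X_j=n_j(\hat t_{y,j}-t_y),\quad U_k=\sum_{j=1}^kX_j,\quad A_k^2=\sum_{j=1}^kn_j^2\sigma_j^2,\quad b_k^2=\Var(U_k).
\]
The assumptions of \citet{Imberg} are:
\begin{enumerate}[label=(A\arabic*)]
\item $\sup_{j,i}\E[(S_{ji}/\mu_{ji})^2]<\infty$;
\item $b_k\to\infty$;
\item $A_k^2/b_k^2\pto1$;
\item $\Var(\sum_{j\le k}n_j^2\hat\sigma_j^2)=O(b_k^2)$, for the design-based estimator only.
\end{enumerate}
The Lindeberg condition is
\begin{equation}
\label{eq:L}
\tag{L}
b_k^{-2}\sum_{j=1}^k\E\big[X_j^2I(|X_j|>\varepsilon b_k)\big]\to0\quad\text{for every }\varepsilon>0 .
\end{equation}

\begin{proposition}[Central limit theorem and variance estimation]
\label{prop:clt}
Assume {\rm(A1)--(A3)}.
\begin{enumerate}[label={\rm(\alph*)}]
\item If \eqref{eq:L} holds, then
\begin{gather}
\label{eq:clt}
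\frac{\hat t_y^{(k)}-t_y}{b_k/m_k}\dto\mathcal N(0,1),\\
\label{eq:var}
b_k^{-2}\sum_{j=1}^kn_j^2\big(\hat t_{y,j}-\hat t_y^{(k)}\big)^2\pto1 .
\end{gather}
\item With or without \eqref{eq:L}, we have $\E[(\hat t_y^{(k)}-t_y)^2]=O(m_k^{-1})$, and {\rm(A4)} implies $b_k^{-2}\sum_{j\le k}n_j^2\hat\sigma_j^2\pto1$.
\item If \eqref{eq:var} holds, then so does \eqref{eq:L}.
\end{enumerate}
\end{proposition}

Parts (a) and (b) contain all the conclusions of Proposition~S1. By Slutsky's theorem, they justify normal confidence intervals based on either variance estimator. Part (c) is not used to prove them; its purpose is to show that \eqref{eq:L} costs no generality. For the designs used in practice there is nothing extra to check.

\begin{corollary}[Probabilities bounded away from zero]
\label{cor:bounded}
Suppose that all $S_{ji}\le N$, as in multinomial sampling, any other fixed-size design, or Poisson sampling with $0$--$1$ indicators. If the $\mu_{ji}$ are bounded below by a positive constant, then {\rm(A2)} and {\rm(A3)} imply \eqref{eq:clt} and \eqref{eq:var}. Such a lower bound holds whenever the conditional moments $\E_{j-1}[(S_{ji}/\mu_{ji})^2]$ are bounded by a constant.
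\end{corollary}

The result extends to the characteristic \eqref{eq:theta} by projection.

\begin{corollary}[Multivariate central limit theorem]
\label{cor:multi}
Let $\bs A_k=\sum_{j\le k}n_j^2\bs\Phi_j$ and $\bs B_k=\COV(\sum_{j\le k}n_j\hat{\bs t}_{\bs y,j})$. Assume {\rm(A1)}, that $\bs B_k/m_k\to\bs\Psi_0$ with $\bs\Psi_0$ of full rank, and that $\bs A_k\bs B_k^{-1}\pto\bs I$. Assume also \eqref{eq:L} for the data $\bs\lambda^T\bs y_i$, for each $\bs\lambda\ne\bs0$; this holds if the $(S_{ji}/\mu_{ji})^2$ are uniformly integrable. Then, with $\gamma_0^2=\nabla h(\bs t_{\bs y})^T\bs\Psi_0\nabla h(\bs t_{\bs y})$,
\[
\sqrt{m_k}\big(\hat{\bs t}_{\bs y}^{(k)}-\bs t_{\bs y}\big)\dto\mathcal N(\bs0,\bs\Psi_0),\qquad
\sqrt{m_k}\big(h(\hat{\bs t}_{\bs y}^{(k)})-\theta\big)\dto\mathcal N(0,\gamma_0^2).
\]
Moreover, $m_k\hat{\bs\Psi}_l^{(k)}\pto\bs\Psi_0$ for $l=2$, and also for $l=1$ if every projection satisfies {\rm(A4)}. In either case, if $\nabla h$ is continuous at $\bs t_{\bs y}$, then $m_k\nabla h(\hat{\bs t}_{\bs y}^{(k)})^T\hat{\bs\Psi}_l^{(k)}\nabla h(\hat{\bs t}_{\bs y}^{(k)})\pto\gamma_0^2$.
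\end{corollary}

Here too \eqref{eq:L} is necessary, by Proposition~\ref{prop:clt}(c). Relative to the printed Corollary~S1, we have also supplied the scaling factor $m_k$ for the variance estimators, the weights $n_j^2$ in the analogue of (A4), and the continuity used to evaluate $\nabla h$ at the estimate.

\section{Discussion}
\label{sec:discussion}

A complete proof of \eqref{eq:clt} and \eqref{eq:var} along the lines of \citet{Billingsley} or \citet{McLeish} has three components:
\begin{enumerate}[label=\roman*)]
\item a characteristic function estimate under a pathwise bound on the accumulated variance or the sum of squares;
\item the construction of a stopped martingale obeying that bound, a check that it inherits the hypotheses, and a transfer of its limit to the original one;
\item a law of large numbers comparing $\sum_jX_j^2$ with $A_k^2$, which under \eqref{eq:L} is proved by truncating the increments.
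\end{enumerate}
Bounded weights alone do not remove ii), since (A2) allows $b_k^2$ to grow much more slowly than $k$. Our Lemma~\ref{lem:main} is an estimate of about the same length as i), and it makes both ii) and iii) unnecessary.

The reason is visible in the weight. Let $V_j$ be the normalized conditional variance accumulated up to iteration $j$. Up to a constant, the classical weight is $e^{-t^2(1-V_j)/2}$. For $V_j\le1$ this is the characteristic function of a Gaussian variable carrying the remaining variance, as in the replacement proofs. For $V_j>1$ it grows without bound. Using $(1-V_j)^+$ instead leaves only the excess variance uncompensated. That error enters linearly, and (A3) makes its mean tend to zero.

The martingale limit theorems that follow from Lemma~\ref{lem:main} are classical, and our contribution to them is only the shorter route. We also do not claim that \eqref{eq:L} is necessary for \eqref{eq:clt} taken alone.

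\section{Conclusion}

One telescoping inequality gives both asymptotic normality and consistent variance estimation for active sampling. Under (A1)--(A3), this pair of conclusions is equivalent to the Lindeberg condition. Bounded second moments do not ensure that condition, but a positive lower bound on the probabilities in the algorithm does.

\appendix

\section{Additional theoretical results and proofs}
\label{app:theory}

Besides Slutsky's theorem and the delta method, we use the following standard facts.
\begin{enumerate}[label=\roman*)]
\item \textbf{Taylor's bound}: If $\mathrm{Re}\,z\le0$, then $|e^z-\sum_{l<r}z^l/l!|\le|z|^r/r!$ for $r\ge1$.
\item \textbf{Continuity theorem}: Random vectors converge in distribution to $\bs X$ if and only if their characteristic functions converge pointwise to that of $\bs X$. In particular, it suffices to check all linear projections.
\item \textbf{Convergence in mean}: If $T_k\ge0$, $\E[T_k]=1$ and $T_k\pto1$, then $\E|T_k-1|=2\E[(1-T_k)^+]\to0$, by bounded convergence.
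\end{enumerate}

\subsection{Central limit theorems}
\label{app:clt}

\begin{lemma}[Product inequality]
\label{lem:main}
Let $\xi_1,\ldots,\xi_k$ be real random variables adapted to $(\mathcal F_j)$, with $\E_{j-1}[\xi_j]=0$ and $\sum_j\E[\xi_j^2]=1$. Put $v_j=\E_{j-1}[\xi_j^2]$ and $V_j=v_1+\cdots+v_j$. Let $g:\mathbb R\to\mathbb C$ be measurable with $|g|\le1$, and suppose that
\begin{equation}
\label{eq:g}
|g(x)-1-ax-cx^2|\le Kx^2\min(|x|,1)\quad\text{for all }x,
\end{equation}
where $a,c\in\mathbb C$ and $\mathrm{Re}\,c\le0$. Then, for $0<\varepsilon\le1$,
\[
\Big|\E\prod_{j=1}^kg(\xi_j)-e^c\Big|\le|c|\,\E|V_k-1|+(K+|c|^2)\Big(\varepsilon+\sum_{j=1}^k\E\big[\xi_j^2I(|\xi_j|>\varepsilon)\big]\Big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Let $R_j=(1-V_j)^+$, with $R_0=1$, and $w_j=R_{j-1}-R_j$. Both are $\mathcal F_{j-1}$-measurable, and $0\le w_j\le\min(v_j,1)$. Put $G_j=\prod_{l\le j}g(\xi_l)$ and $Z_j=G_je^{cR_j}$. Then $Z_0=e^c$, $|Z_k-G_k|\le|c|R_k$, and
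\[
Z_j-Z_{j-1}=G_{j-1}e^{cR_j}\big(g(\xi_j)-e^{cw_j}\big).
\]
The factor $G_{j-1}e^{cR_j}$ is $\mathcal F_{j-1}$-measurable and has modulus at most one. Hence
\begin{equation}
\label{eq:telescope}
|\E[G_k]-e^c|\le\E\Big[|c|R_k+\sum_{j=1}^k\big|\E_{j-1}[g(\xi_j)]-e^{cw_j}\big|\Big].
\end{equation}
Let $\ell_j=\E_{j-1}[\xi_j^2I(|\xi_j|>\varepsilon)]$. Since $v_j\le\varepsilon+\ell_j$, we have $w_j^2\le w_j(\varepsilon+\ell_j)\le\varepsilon v_j+\ell_j$. By \eqref{eq:g} and Taylor's bound, respectively,
\begin{align*}
\big|\E_{j-1}[g(\xi_j)]-1-cv_j\big|&\le K(\varepsilon v_j+\ell_j),\\
|e^{cw_j}-1-cw_j|&\le|c|^2(\varepsilon v_j+\ell_j).
\end{align*}
The $j$th summand in \eqref{eq:telescope} is thus at most $|c|(v_j-w_j)+(K+|c|^2)(\varepsilon v_j+\ell_j)$. Sum over $j$, using $\E[V_k]=1$ and
\[
R_k+\sum_j(v_j-w_j)=2R_k+V_k-1=|V_k-1|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clt}(a) and (b)]
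The $X_j$ are martingale differences. By (A1) and $n_j<N$, there is a constant $C$ with $\E[X_j^2]\le C$ for all $j$. Put $Q_k=\sum_{j\le k}X_j^2$. By orthogonality, $b_k^2=\E[Q_k]=\E[A_k^2]$.

(a) Apply Lemma~\ref{lem:main} to $\xi_j=X_j/b_k$. Here $V_k=A_k^2/b_k^2$, so $\E|V_k-1|\to0$ by (A3) and fact iii). Using \eqref{eq:L}, let $k\to\infty$ and then $\varepsilon\to0$, to obtain $\E\prod_{j\le k}g(X_j/b_k)\to e^c$. For real $t$, Taylor's bound gives \eqref{eq:g} for
\[
\begin{array}{llll}
g(x)=e^{\ii tx}, & a=\ii t, & c=-t^2/2, & K=t^2+|t|^3,\\[2pt]
g(x)=e^{\ii tx^2}, & a=0, & c=\ii t, & K=2|t|+t^2.
\end{array}
\]
Thus $\E[e^{\ii tU_k/b_k}]\to e^{-t^2/2}$ and $\E[e^{\ii tQ_k/b_k^2}]\to e^{\ii t}$, that is,
\[
U_k/b_k\dto\mathcal N(0,1)\qquad\text{and}\qquad Q_k/b_k^2\pto1 .
\]
The first limit is \eqref{eq:clt}, because $\hat t_y^{(k)}-t_y=U_k/m_k$. The sum in \eqref{eq:var} is $\hat Q_k=\sum_{j\le k}(X_j-n_jU_k/m_k)^2$. The triangle inequality in $\mathbb R^k$, with $\sum_{j\le k}n_j^2\le Nm_k$ and $\E[U_k^2]=b_k^2$, gives
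\begin{equation}
\label{eq:center}
\frac{|\hat Q_k^{1/2}-Q_k^{1/2}|}{b_k}\le\frac{|U_k|}{b_k}\sqrt{\frac N{m_k}}\pto0,
\end{equation}
and \eqref{eq:var} follows.

(b) The mean squared error is $b_k^2/m_k^2\le Ck/m_k^2\le C/m_k$. As observed by \citet{Imberg}, $b_k^{-2}\sum_{j\le k}n_j^2\hat\sigma_j^2$ has mean one and, under (A4), variance $O(b_k^{-2})$. This tends to zero by (A2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bounded}]
The ratios $S_{ji}/\mu_{ji}$, and hence the $X_j$, are uniformly bounded. So (A1) holds, and by (A2) the sum in \eqref{eq:L} is zero for large $k$. For the last assertion, $S_{ji}^2\ge S_{ji}$ gives $\E_{j-1}[(S_{ji}/\mu_{ji})^2]\ge1/\mu_{ji}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:multi}]
Fix $\bs\lambda\ne\bs0$ and consider the data $\bs\lambda^T\bs y_i$. Then $b_k^2/m_k\to\bs\lambda^T\bs\Psi_0\bs\lambda>0$, which gives (A2). Also $\bs A_k/m_k=(\bs A_k\bs B_k^{-1})(\bs B_k/m_k)\pto\bs\Psi_0$, which gives (A3). If the $(S_{ji}/\mu_{ji})^2$ are uniformly integrable, so are the $X_j^2$, and \eqref{eq:L} follows because $k/b_k^2$ is bounded.

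Proposition~\ref{prop:clt} now gives the normal limit of each projection, and $m_k\bs\lambda^T\hat{\bs\Psi}_l^{(k)}\bs\lambda\pto\bs\lambda^T\bs\Psi_0\bs\lambda$. The vector limit follows by fact ii) and the matrix limits by polarization. The delta method and Slutsky's theorem give the statements about $h$.
\end{proof}

\subsection{Necessity of the Lindeberg condition}
\label{app:necessity}

Nothing in Appendix~\ref{app:clt} depends on this subsection.

\begin{proof}[Proof of Proposition \ref{prop:clt}(c)]
The estimate \eqref{eq:center} did not use \eqref{eq:L}. Hence \eqref{eq:var} implies $Q_k/b_k^2\pto1$, and fact iii) gives $\E|Q_k-b_k^2|=o(b_k^2)$. Since $b_k$ is nondecreasing and tends to infinity,
\[
\delta_k:=b_k^{-2}\max_{j\le k}\E|Q_j-b_j^2|\to0 .
\]
Fix $\varepsilon>0$ and take $k$ so large that $C\le\varepsilon^2b_k^2/4$. Cut $\{1,\ldots,k\}$ into consecutive blocks, closing a block as soon as its sum of $\E[X_j^2]$ reaches $\varepsilon^2b_k^2/4$. There are at most $1+4/\varepsilon^2$ blocks. The sum $T$ of the $X_j^2$ over any block satisfies $\E[T]\le\varepsilon^2b_k^2/2$ and $\E|T-\E[T]|\le2\delta_kb_k^2$.

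If $|X_j|>\varepsilon b_k$ for some $j$ in the block, then $T>2\E[T]$, and so $T\le2(T-\E[T])$. The block's sum of $X_j^2I(|X_j|>\varepsilon b_k)$ is therefore always at most $2|T-\E[T]|$. The expression in \eqref{eq:L} is thus at most $4(1+4/\varepsilon^2)\delta_k\to0$.
\end{proof}

\begin{proof}[Verification of the example in Section \ref{sec:example}]
Let $\zeta_j$ be fair signs and $W_j$ uniform variables on $(0,1)$, all independent. In iteration $j$, select from $\{1,2\}$ if $W_j\le p_j$ and from $\{3,4\}$ otherwise, taking the odd label when $\zeta_j=1$. This realizes the design, and
\[
X_j=2\zeta_jI(W_j\le p_j)/p_j,\qquad\sigma_j^2=4/p_j .
\]
For $j\ge2$ we have $1\le r_j\le j-1$ and $j^{-2/3}/2\le q_j\le j^{-2/3}$. The indicator $H_j=I(\zeta_{j-1}=\cdots=\zeta_{j-r_j}=1)$ has mean $q_j$, and $\sigma_j^2=8+(4/q_j-8)H_j$.

Assumption (A1) holds because $\E[(S_{ji}/\pi_{ji})^2]=\E[1/\pi_{ji}]\le\E[2/p_j]\le6$. Next, $\E[\sigma_j^2]=12-8q_j$, so $b_k^2\sim12k$ and (A2) holds. For $j,l\le k$, we have $\Var(\sigma_j^2)\le32k^{2/3}$, and $\sigma_j^2$ and $\sigma_l^2$ are independent when $|j-l|>r_k$. Hence $\Var(A_k^2)=O(k^{5/3}\log k)=o(b_k^4)$, which gives (A3).

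The variables $X_j'=4\zeta_jI(W_j\le1/2)$ are independent and identically distributed, with mean zero and variance $8$. For $j\ge2$, $X_j=X_j'$ unless $H_j=1$, and given $H_j=1$ both $|X_j|$ and $|X_j'|$ have mean $2$. Therefore
\[
\E\Big|U_k-\sum_{j\le k}X_j'\Big|\le4\sum_{j=2}^kq_j=O(k^{1/3})=o(b_k).
\]
The ordinary central limit theorem gives $U_k/b_k\dto\mathcal N(0,8/12)$, so \eqref{eq:clt} fails. By Proposition~\ref{prop:clt}(a) and (c), \eqref{eq:var} fails as well.
\end{proof}

If the counts may be unbounded, even a conditional reading of (A1) is insufficient. Take $N=2$, $(y_1,y_2)=(1,0)$ and $\bs S_j=(D_jT_j,\,1-D_j)$, with all $D_j$ and $T_j$ independent. Here $D_j$ is a fair $0$--$1$ variable, and $T_j$ equals $j$ with probability $j^{-2}$, $1$ with probability $1-j^{-1}$, and $0$ otherwise. Then $\mu_{ji}=1/2$, $\E_{j-1}[(S_{ji}/\mu_{ji})^2]\le4$ and $\sigma_j^2=3-2/j$, so (A1)--(A3) hold. But $\E|X_j-(2D_j-1)|=\E|T_j-1|\le2/j$, so $U_k/b_k\dto\mathcal N(0,1/3)$.

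\subsection{Optimal importance sampling schemes}
\label{app:optimal}

\begin{proof}[Proof of Proposition \ref{prop:optimal}]
The estimator $\hat{\bs t}$ averages $m$ independent copies of the bounded vector $\bs y_J/\pi_J$, where $J\sim\bs\pi$. Hence $\E\|\hat{\bs t}-\bs t_{\bs y}\|^4=O(m^{-2})$. Write
\[
h(\bs u)-\theta=\nabla h(\bs t_{\bs y})^T(\bs u-\bs t_{\bs y})+\|\bs u-\bs t_{\bs y}\|\rho(\bs u),
\]
with $\rho$ continuous and $\rho(\bs t_{\bs y})=0$. By bounded convergence $\E[\rho(\hat{\bs t})^4]\to0$, so by the Cauchy--Schwarz inequality the remainder at $\bs u=\hat{\bs t}$ has second moment $o(m^{-1})$. The limit in \eqref{eq:amse} is therefore $\Var(\alpha_J/\pi_J)$, which is the stated expression.

After the substitution, its expectation is $\sum_ic_i/\pi_i$ minus a term free of $\bs\pi$. Since $\sum_i\pi_i=1$, the Cauchy--Schwarz inequality gives $\sum_ic_i/\pi_i\ge(\sum_i\sqrt{c_i})^2$, with equality when $\pi_i\propto\sqrt{c_i}$.
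\end{proof}

\end{document}
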